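# An $\mathcal O(n^{5/34+\varepsilon})$-Approximation for Trip-Vehicle Assignment in Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RIDE-SHARING ASSIGNMENT PROBLEM, $m$ vehicles in a symmetric metric must serve $n\le mk$ pickup-and-delivery requests with minimum total travel distance, and each vehicle may serve at most $k$ of them. As functions of $n$, the best known approximation ratios are $\mathcal O(n^{1/4})$ when $n=mk$ and $\mathcal O(\sqrt n)$ when $n<mk$. For every fixed $\varepsilon>0$, we give a polynomial-time $\mathcal O(n^{5/34+\varepsilon})$-approximation for all $n\le mk$, where $5/34<0.1471$. We first show that the fleet constraints cost only a constant factor once the requests are grouped. We then give a new algorithm for finding a group with low cost per request. The first step also yields an $\mathcal O(\log k)$-approximation, for $k\ge2$, in time $n^{\mathcal O(k)}$ plus a polynomial.

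## Introduction

A ride-sharing platform must decide which passengers travel together and which vehicle carries them. A good group has nearby origins and nearby destinations. With a limited fleet, however, one cannot simply open a new trip for every good group. The RIDE-SHARING ASSIGNMENT PROBLEM (RSAP) of Bei and Zhang (2018) captures both difficulties.

An instance has vehicles $U=\{u_1,\dots,u_m\}$, requests $(s_1,t_1),\dots,(s_n,t_n)$, a capacity $k$ with $n\le mk$, and a symmetric metric $w$ on these locations. A solution gives each request to one vehicle, and each vehicle receives at most $k$ requests in total. A vehicle's route starts at its location and visits $s_i$ before $t_i$ for each of its requests. It need not return, and passengers are not dropped off en route. We minimize the total route length. An algorithm has *approximation ratio* $\varphi$ if its solution costs at most $\varphi$ times the optimum.

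### Related Work

Bei and Zhang (2018) proved NP-hardness for $k=2$. Luo and Spieksma (2022) obtained the ratio $2k-1$, and Luo et al. (2022) obtained $\mathcal O(\sqrt k)$ when $n=mk$ and $k$ is a power of two.

The closest work is by Zhao, Xiao, and Su (2026). For $n=mk$ their ratio is $\min\{\mathcal O(\sqrt k),\mathcal O(\sqrt{n/k})\}$, which is $\mathcal O(n^{1/4})$. For $n<mk$ it is $\mathcal O(\sqrt k\log\max\{n,m\})$. The logarithm comes from a subroutine for the airport and railway problem (Salavatipour and Tian 2025). It disappears if one substitutes the constant-factor algorithm of Zhao and Xiao (2026a).

Finding one cheap group is, up to a factor of two, the minimum-ratio Steiner $k$-forest problem of Gupta et al. (2010). On $N$ locations, Chlamtáč (2026) obtained the ratio $N^{0.3+\varepsilon}$, and Zhao and Xiao (2026b) obtained $\widetilde{\mathcal O}(N^{1/4})$. In the RSAP, $N$ can be $2n$, so these bounds do not break the $n^{1/4}$ barrier.

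### Our Contributions

1. **Main result.** For every fixed $\varepsilon>0$ and all $n\le mk$, the RSAP has a polynomial-time $\mathcal O(n^{5/34+\varepsilon})$-approximation (Theorem 2). For $k=n^{\chi}$, this improves the earlier bounds when $5/17<\chi<12/17$ and $n=mk$, and when $\chi>5/17$ and $n<mk$.
2. **A reduction.** A $\varphi$-approximation for finding one cheap group gives an $\mathcal O(\varphi(1+\log k))$-approximation for the RSAP (Theorem 1). For fixed $k$, this lowers the dependence of the ratio on $k$ from $\sqrt k$ to $\log k$.

| Case | Ratio | Reference |
|---|---|---|
| $n=mk$ | $\min\{\mathcal O(\sqrt k),\mathcal O(\sqrt{n/k})\}\subseteq\mathcal O(n^{1/4})$ | Zhao, Xiao, and Su (2026) |
| $n<mk$ | $\mathcal O(\sqrt k)\subseteq\mathcal O(\sqrt n)$ | the same, with Zhao and Xiao (2026a) |
| $n\le mk$ | $\mathcal O(n^{5/34+\varepsilon})$ | **Theorem 2** |
| $n\le mk$, fixed $k\ge 2$ | $\mathcal O(\log k)$ | **Corollary 1** |

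Table 1: Polynomial-time approximation ratios for the RSAP.

Several of our tools have earlier sources. The matching step extends an argument of Zhao, Xiao, and Su (2026). Alternately restricting and expanding a candidate set is the log-density method (Bhaskara et al. 2010; Chlamtáč, Dinitz, and Krauthgamer 2012). Buying all high-degree vertices at once is used by Chlamtáč, Dinitz, and Makarychev (2017). Constant-depth trees, regularization and two-sided subsampling appear in Chlamtáč (2026). What we add is the reduction and an analysis that controls all distance scales together.

## Notation

Let OPT be the optimal cost and $[n]=\{1,\dots,n\}$. We may assume $k\le n$. For a set $S$ of requests, $\operatorname{mst}(S)$ is the weight of a minimum spanning tree on their origins and destinations. A *group* is a nonempty set of at most $k$ requests. The *group problem* asks for a group minimizing $\operatorname{mst}(S)/|S|$.

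We use two known results.

**Fact 1** (Zhao and Xiao 2026a). *Given a metric on cities, opening costs and an integer $K$, the airport and railway problem asks for a partition of the cities into trees, each with at most $K$ cities and exactly one open airport, minimizing tree weight plus opening cost. It has a polynomial-time constant-factor approximation.*

**Fact 2** (Charikar et al. 1998; Fakcharoenphol, Rao, and Talwar 2004). *For a metric on $N$ points, one can compute in polynomial time a distribution over polynomially many trees that never shorten a distance and stretch each distance by $\mathcal O(\log N)$ in expectation.*

## An Algorithm for Case $n\le mk$

The algorithm first groups the requests without regard to the fleet. It then repacks the groups into blocks that can be matched to vehicles.

**Algorithm 1: ALG**

1. While requests remain, approximately solve the group problem on them and remove the group found.
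2. Compute the forest $F$ of Lemma 1. Add to it a minimum spanning tree of each group.
3. In each component of the resulting multigraph, choose one origin per group. Shortcut a doubled spanning tree to a path through these origins.
4. List the requests group by group along this path. Cut the list into *blocks* of $k$ requests, the last possibly shorter.
5. Match all blocks to distinct vehicles at minimum cost. The cost of a pair is the distance from the vehicle to the nearest origin in the block.
6. Send each vehicle to that origin and twice around a doubled tree connecting its block, first for pickups and then for deliveries.

### From Groups to Routes

**Lemma 1.** *In polynomial time, we can find a forest $F$ of weight $\mathcal O(\mathrm{OPT})$ that covers all origins, in which each tree contains at most $k$ origins and a vehicle of its own, its* owner.

*Proof.* Apply Fact 1 to the vehicles and origins with $K=k+1$. Opening is free at vehicles and prohibitively expensive at origins. Shortcutting the optimal routes gives a solution of cost at most OPT. □

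**Lemma 2.** *If the groups have total $\operatorname{mst}$ cost $C$, then ALG returns a feasible solution of cost at most $10w(F)+17C$.*

*Proof.* The paths in Line 3 have total weight at most $2(w(F)+C)$. A block is connected by the trees of the groups it meets and the subpath joining those groups. These subpaths are edge-disjoint, and each group meets at most two blocks. So the blocks are connected at total cost at most $2w(F)+4C$.

We next construct a fractional matching. Each request puts mass $1/k$ on the pair formed by its block and the owner of its origin's tree. An owner receives mass at most one, and each of its pairs costs at most the weight of its tree. The total cost is thus at most $w(F)$, and every full block receives mass one.

Consider a component with $n'$ requests and $m'$ owners. Since $n'\le km'$, its short block lacks mass $\lceil n'/k\rceil-n'/k\le m'-n'/k$. The right side is the unused capacity of these owners. We can therefore complete the short block at a cost no greater than the weight of the component.

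By integrality of bipartite matching, Line 5 costs at most $2w(F)+C$. The tours in Line 6 add at most $4(2w(F)+4C)$. □

If Line 1 uses a $\varphi$-approximation, then $C\le\varphi(1+\ln k)\,\mathrm{OPT}$ by the greedy set cover argument. Indeed, when $j$ requests of an optimal route $I$ remain, the next group costs at most $\varphi\,w(I)/j$ per request. Lemmas 1 and 2 now give the reduction.

**Theorem 1.** *A $\varphi$-approximation for the group problem gives an $\mathcal O(\varphi(1+\log k))$-approximation for the RSAP with $n\le mk$, using at most $n$ calls and polynomial additional time.*

**Corollary 1.** *For $k\ge2$, the RSAP has an $\mathcal O(\log k)$-approximation running in time $n^{\mathcal O(k)}$ plus a polynomial.*

### Finding a Group

Let $E$ be a set of at most $n$ elements with two chains of partitions, a *left* and a *right* one. Each chain has at most $d+2$ partitions, called *levels*, and refines from the *root* $\{E\}$ down to singletons. For a level $P$, let $P(e)$ be the class of $e$, and let $N_P(S)$ be the number of classes that meet $S$. The following lemma is proved in the next two sections.

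**Lemma 3.** *For fixed $d$ and $\varepsilon>0$, a polynomial-time algorithm outputs a list of subsets of $E$ with this property. For every nonempty $Z\subseteq E$, some listed $S$ satisfies*
$$|S|\ge n^{-\varepsilon}|Z|,\qquad N_P(S)\le n^{5/34+\varepsilon}N_P(Z)\quad\text{for every level }P.$$

**Lemma 4.** *For every fixed $\varepsilon>0$, the group problem has a polynomial-time $\mathcal O(n^{5/34+\varepsilon})$-approximation.*

*Proof.* Let $Z$ be an optimal group. By enumeration, we know an origin $o$ of $Z$ and the largest distance $\Delta\le\operatorname{mst}(Z)$ from $o$ to an endpoint of $Z$. Let $E$ consist of the requests with both endpoints within $\Delta$ of $o$. If $\Delta=0$, any request of $E$ is optimal, so assume $\Delta>0$.

Among the trees of Fact 2, one connects the endpoints of $Z$ by a subtree of length $\mathcal O(\log n)\operatorname{mst}(Z)$. We try all the trees. Root the tree and view its edges as line segments.

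Put $r=\lceil n^{1/d}\rceil$ and $\Delta_j=2\Delta/r^j$, and draw $z$ uniformly from $[0,\Delta_0)$. For $j\in[d]$, cut the tree at all depths congruent to $z$ modulo $\Delta_j/2$. The pieces have diameter at most $\Delta_j$ and are nested across $j$. The left level $X_j$ classifies requests by the piece of their origin, and the right level $Y_j$ by that of their destination. Level $0$ is the root, and level $d+1$ consists of singletons. Define
$$f(S)=\sum_{j=0}^{d}\Delta_j\bigl(N_{X_{j+1}}(S)+N_{Y_{j+1}}(S)\bigr).$$

Choose a representative endpoint in each class meeting $S$. Join it to the representative of the parent class, and join the two roots. This shows $\operatorname{mst}(S)\le2f(S)$.

The subtree connecting $Z$ contains $\mathcal O(\log n)\operatorname{mst}(Z)/\Delta_j$ cuts of scale $j$ in expectation. Also, $\Delta_d|Z|\le2\Delta$. Hence some $z$ gives $f(Z)=\mathcal O(dr\log n)\operatorname{mst}(Z)$. The partitions change at only $\mathcal O(r^d)$ values of $z$ per tree vertex, so we can try all outcomes.

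Apply Lemma 3 with accuracy $\varepsilon/4$, truncate each listed set to at most $k$ requests, and return the best group. Since $|Z|\le k$, truncation preserves both guarantees. The ratio is $\mathcal O(n^{5/34+\varepsilon/2}\,dr\log n)$, and we take $d=\lceil4/\varepsilon\rceil$. □

Theorem 1 and Lemma 4, with a smaller $\varepsilon$ to absorb the logarithm, give our main result.

**Theorem 2.** *For every fixed $\varepsilon>0$, the RSAP with $n\le mk$ has a polynomial-time $\mathcal O(n^{5/34+\varepsilon})$-approximation.*

## The Selection Algorithm

This section describes the algorithm of Lemma 3. Constants, including the exponent in $\operatorname{polylog}n$, may depend on $d$ and $\varepsilon$.

A set is *regular* for a collection of maps if, for each map, all nonempty preimages have the same size up to a factor $\operatorname{polylog}n$.

**Lemma 5.** *Given a set of size $n^{\mathcal O(1)}$ and a constant number of maps, we can partition the set into $\operatorname{polylog}n$ regular parts in polynomial time.*

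*Proof.* Let there be $J$ elements and $K$ maps, and put $\Lambda=1+\lfloor\log_2J\rfloor$. Classify each element by the sizes of its $K$ preimages, rounded down to powers of two. Some type $(2^{j_1},\dots,2^{j_K})$ has at least $J/\Lambda^K$ elements. Under map $i$, they lie in at most $J/2^{j_i}$ preimages.

Repeatedly delete the surviving elements of this type in any preimage of map $i$ that has fewer than $2^{j_i}/(2K\Lambda^K)$ of them. At most $J/(2\Lambda^K)$ elements are deleted, and the survivors are regular. Make them a part and repeat on the rest. □

**Cutting.** The procedure $\mathrm{CUT}(W,t_L,t_R)$ orders $W$ so that every left class is an interval. For each left level $P$, it cuts after every $\lceil N_P(W)/t_L\rceil$-th class, and then it keeps the largest of the $\mathcal O(t_L)$ intervals. It repeats this on the right with $t_R$. The result has $\Omega(|W|/(t_Lt_R))$ elements. It meets at most $\lceil N_P(W)/t_L\rceil$ classes of each left level $P$, and at most $\lceil N_P(W)/t_R\rceil$ classes of each right level $P$.

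**Tables.** A *table* over a ground set $\Omega$ is a set of tuples $(\pi,e)$ with $e\in\Omega$. The *label* $\pi$ is a tuple whose entries are elements or classes, with a fixed level for each position.

A *fiber* is the set of last entries that occur with one label. The *support* is the union of all fibers. A *subtable* is obtained by fixing a possibly empty prefix of the label. The *initial table* has the empty label and the single fiber $\Omega$.

A *key* replaces each entry by itself or by its class at a coarser level. Choosing a root erases the entry, and an element may be replaced by a class of either side. A table is *regular* if it is regular for all keys. The image of a regular table under a key is regular, because its preimage sizes are ratios of preimage sizes in the original table.

We use three operations.

- $\mathrm{FIX}(P)$ replaces $(\pi,e)$ by $(\pi,P(e),e)$. With the singleton level, it copies $e$ into the label.
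- $\mathrm{CLOSE}(P)$ replaces $(\pi,e)$ by all $(\pi,e')$ with $e'\in\Omega$ and $P(e')=P(e)$.
- $\mathrm{MAP}$ applies a key and reorders the entries so that an element comes last.

After FIX or CLOSE, we keep one of the regular parts given by Lemma 5.

**Algorithm 2: SEARCH$(\Omega,j)$**

1. Build every table obtainable from the initial table by at most $1000$ operations, with all choices of parts.
2. In each subtable of each table, order the fibers greedily by the number of new elements they cover. For each initial segment, with union $W$, and all $t_L,t_R\in[n]$, record $\mathrm{CUT}(W,t_L,t_R)$.
3. If $j>0$, run $\mathrm{SEARCH}(\Omega',j-1)$ on each regular part $\Omega'$ of each table's support.

For a left level $X$ and a right level $Y$, an *$(X,Y)$-cell* is a nonempty intersection of an $X$-class and a $Y$-class.

**Algorithm 3: SELECT$(E)$**

Partition $E$ into parts that are regular for all maps $e\mapsto(X(e),Y(e))$. For each part, each left level $L$ and each right level $R$:

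1. Let $\Omega$ be the set of $(L,R)$-cells of the part. Keep the levels $L$, $R$ and all coarser ones.
2. Run $\mathrm{SEARCH}(\Omega,\lceil7/\varepsilon\rceil)$. Also record, for every cell of two kept levels, the elements of $\Omega$ inside it.
3. Order each recorded set arbitrarily, and output the union of each initial segment.

Each call of SEARCH builds $\operatorname{polylog}n$ tables of polynomial size, and the recursion has constant depth. So SELECT runs in polynomial time.

## Analysis of SELECT

Put $\rho=n^{5/34}$. We show that for all sufficiently large $n$ and every nonempty $Z$, some output $S$ has $|S|\ge\rho^{-\varepsilon}|Z|$ and $N_P(S)\le\rho^{1+\varepsilon}N_P(Z)$ for all $P$. For bounded $n$, we list all subsets. This will prove Lemma 3.

Suppose instead that there is a sequence of counterexamples $(E,Z)$ with $n\to\infty$. We will make a bounded number of constructions along this sequence. By passing to subsequences, we may assume that choices of levels and operations do not depend on $n$, and that $\log_\rho$ of each cardinality converges. We call the limit its *exponent* and write $\|\cdot\|$. Polylogarithmic factors have exponent zero, and $\|E\|\le34/5=6.8$.

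We use one observation repeatedly:

(R) If all nonempty preimages of a map have the same exponent, they keep it in any regular subset containing a $1/\operatorname{polylog}n$ fraction of the set.

Indeed, neither the number of preimages nor their sizes can grow, while the total keeps its exponent.

### Preprocessing

Take the part of $E$ containing the most of $Z$, and replace $Z$ by the largest regular part of its intersection with that part. This preserves $\|Z\|$ and increases no $N_P(Z)$. Define
$$\kappa=\|Z\|,\qquad x_P=\|N_P(Z)\|,\qquad D_P=\kappa-x_P.$$
A set $S$ is *good* if $\|S\|\ge\kappa$ and $\|N_P(S)\|\le x_P+1+\varepsilon/2$ for all $P$. By assumption, no output is good.

**Lemma 6.** *We may assume that SEARCH runs on a regular set $\Omega$ containing the regular set $Z$, that it records no good set, and that the finest kept levels $L,R$ satisfy $D_L,D_R>1$. An element of $\Omega$ is determined by its classes in $L$ and $R$.*

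*Proof.* Let $\operatorname{cell}(X,Y)$ be the exponent of the size of an $(X,Y)$-cell in the chosen part. Call $(X,Y)$ *admissible* if

- $\operatorname{cell}(X,Y)\le\kappa$;
- $\kappa-\operatorname{cell}(X',Y)\le x_{X'}+1$ for every left level $X'$ strictly finer than $X$;
- $\kappa-\operatorname{cell}(X,Y')\le x_{Y'}+1$ for every right level $Y'$ strictly finer than $Y$.

The pair of singleton levels is admissible. Choose an admissible pair $(L,R)$ in which neither level can be coarsened while staying admissible. Put $\kappa'=\kappa-\operatorname{cell}(L,R)$. A union of $\rho^{\kappa'+o(1)}$ such cells has exponent $\kappa$. By admissibility, it meets the bound for a good set on every strictly finer level.

Suppose $\kappa'\le x_L+1$. If $L$ is the root, then $\kappa'\le1$, and any such union is good. Otherwise, let $L^+$ be the next coarser level. The pair $(L^+,R)$ satisfies the last two conditions, so $\operatorname{cell}(L^+,R)>\kappa$. Such a union taken inside one $(L^+,R)$-cell is then good. In both cases SELECT outputs a good set. Hence $\kappa'>x_L+1$, and symmetrically $\kappa'>x_R+1$.

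Now let $\Omega$ be the set of $(L,R)$-cells, and replace $Z$ by the set of cells that meet it. Both sets are regular. The kept $x_P$ are unchanged, and the new $\kappa$ is at least $\kappa'$. A good recorded set would have an initial segment of exponent $\kappa'$, whose union would be a good output. □

From now on, "level" means a kept level, and $L,R$ are the *bottom* levels. Singletons of $\Omega$ are used only in operations. Let the classes of $P$ in $\Omega$ have exponent $D_P+c(P)$. Since $Z\subseteq\Omega$ and both are regular, $c$ is nonnegative and does not decrease toward the root. Write
$$c_L=c(L),\qquad c_R=c(R),\qquad \mu_0=\|\Omega\|-\kappa,\qquad \mu=6.8-\kappa\ge\mu_0.$$
By symmetry, assume $c_L\le c_R$. Note that $\|N_P(\Omega)\|=x_P+\mu_0-c(P)$.

**Lemma 7.** *We have $c_L+c_R<\mu_0-2-\varepsilon$. In particular, $c_L+c_R<\mu-2$.*

*Proof.* Otherwise, the numbers $\tau_P=\max\{0,\mu_0-c(P)-1-\varepsilon/2\}$ satisfy $\tau_L+\tau_R\le\mu_0$. Then $\mathrm{CUT}(\Omega,\lceil\rho^{\tau_L}\rceil,\lceil\rho^{\tau_R}\rceil)$ is good. □

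### States

A *state* consists of a table $\mathcal A$ built by SEARCH and a nonempty regular table $\mathcal Z\subseteq\mathcal A$. We require that, in a uniformly random tuple of $\mathcal Z$, each entry that is an element lies in $Z$ and takes any value with probability at most $\operatorname{polylog}n/|Z|$. The initial state is $(\Omega,Z)$.

To apply an operation to a state, apply it to both tables, using $Z$ in place of $\Omega$ when closing $\mathcal Z$. After FIX or CLOSE, take the part of $\mathcal A$ containing the most of $\mathcal Z$, and keep the largest regular part of the intersection. The result is a state, by the following property.

(S) For any set of retained positions, an operation increases the largest probability of a value on those positions, in a random tuple of $\mathcal Z$, by at most a polylogarithmic factor.

For FIX, MAP and passing to a part, this follows from regularity and the size of the part. For $\mathrm{CLOSE}(P)$, regularity makes the new uniform distribution polylogarithmically close, pointwise, to the one obtained by resampling $e$ uniformly from $P(e)\cap Z$. Resampling is doubly stochastic, so it does not increase the largest probability.

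**Restarting.** The support of a state contains a $1/\operatorname{polylog}n$ fraction of $Z$. Suppose we meet a state whose support has exponent below $\|\Omega\|-\varepsilon$. We then restart the analysis in the recursive call on the part of this support containing the most of $Z$, regularizing $Z$ again. By (R), $\kappa$ and all $x_P$ are unchanged, so Lemmas 6 and 7 still apply. There are fewer than $7/\varepsilon$ restarts. We may therefore assume that every state we meet satisfies
$$\|\text{support}\|>\kappa+2+c_L+c_R.\tag{1}$$

**Parameters.** Let $\eta$ and $h$ be the exponents of a fiber of $\mathcal A$ and of $\mathcal Z$. Let $\deg_{\mathcal A}(P)$ and $\deg_{\mathcal Z}(P)$ be the exponents of a nonempty intersection of such a fiber with a class of $P$. Define
$$\sigma=\kappa-h,\qquad\alpha=\eta-h,$$
$$g(P)=D_P-\deg_{\mathcal Z}(P),\qquad\gamma(P)=\deg_{\mathcal A}(P)-\deg_{\mathcal Z}(P),$$
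$$\ell(P)=g(P)-\gamma(P),\qquad\beta(P)=\alpha-\gamma(P).$$

Informally, $\sigma$ measures how much of $Z$ a fiber misses, and $\alpha$ measures how diluted it is. The *loss* $\ell(P)$ compares a fiber of $\mathcal A$ with $Z$ in the number of $P$-classes per element. The exponents of the number of $P$-classes met by a fiber are
$$x_P-\sigma+g(P)\ \text{ for }\mathcal Z,\qquad x_P-\sigma+g(P)+\beta(P)=x_P+\alpha-\sigma+\ell(P)\ \text{ for }\mathcal A.\tag{2}$$

If $P'$ is finer than $P$, then $\deg(P)-\deg(P')$ counts the $P'$-classes inside a $P$-class of a fiber. This count for $\mathcal Z$ is at most the counts for $\mathcal A$ and for $Z$. Hence $g$ and $\gamma$ do not decrease toward the root, and
$$0\le g(P)\le\sigma,\qquad0\le\gamma(P)\le\alpha,\qquad\ell(P)\ge-c(P).$$

Let $Q^*$ denote the bottom level on the side of $Q$. A state is *closed at $Q$* if $g(Q)=0$. In that case $\gamma(Q^*)\le c(Q^*)$, and so
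$$\alpha\le\beta(Q^*)+c(Q^*).\tag{3}$$

**Lemma 8.** *$\mathrm{CLOSE}(Q)$ gives a state closed at $Q$, whose parameters (marked by primes) satisfy*
$$\sigma'=\sigma-g(Q),\qquad\beta'(Q)\le\beta(Q),\qquad\beta'(Q^*)\le\beta(Q)+c(Q)-c(Q^*).$$

*Proof.* Before passing to parts, each fiber meets the same $Q$-classes as before and now contains them fully. A full $Q$-class contains $Q^*$-classes in a number of exponent $D_Q-D_{Q^*}$ in $Z$. In $\Omega$, this exponent is larger by $c(Q)-c(Q^*)$. By (R), passing to parts preserves these exponents for $\mathcal Z$. For $\mathcal A$, it can only reduce the number of classes in a fiber. The claims follow from (2). □

### Witnesses

Give the two sides *thresholds* $a,b\le1$. For a level $P$, let $\theta(P)$ be the threshold of its own side and $\theta'(P)$ that of the other side. A *witness* is a level with $\ell(P)>\theta(P)$.

**Lemma 9.** *Every state has the following properties, where (a) and (b) assume $\tau:=2-a-b\ge\alpha-\sigma$.*

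*(a) If a subtable has support $W$ with $\|W\|\ge\kappa+\tau$, some witness $P$ has $\|N_P(W)\|>x_P+2-\theta'(P)$.*

*(b) If $a+b\ge-c_L-c_R$, some witness $P$ has $c(P)<\mu-2+\theta'(P)$.*

*(c) If $\sigma\le1$, some left level $X$ and right level $Y$ have $\ell(X)+\ell(Y)+\alpha-\sigma>2$.*

*Proof.* (a) By regularity, all elements of $W$ lie in the same number of fibers of the subtable, up to a polylogarithmic factor. While less than half of $W$ is covered, the next greedy fiber therefore adds $\rho^{\eta-o(1)}$ elements. So the first $\lceil\rho^{\kappa+\tau-\eta}\rceil$ fibers, or all fibers if there are fewer, have a union of exponent at least $\kappa+\tau$. By (2), the number of $P$-classes it meets has exponent at most
$$\min\{x_P+\tau+\ell(P),\ \|N_P(W)\|\}.$$
Apply CUT with parameter $\lceil\rho^{1-\theta'}\rceil$ on each side. The result has exponent at least $\kappa$. It meets the bound $x_P+1$ whenever $\ell(P)\le\theta(P)$ or $\|N_P(W)\|\le x_P+2-\theta'(P)$. It is not good, so some level violates both inequalities.

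(b) By (1), we can apply (a) to the whole table. Then use $\|N_P(W)\|\le x_P+\mu-c(P)$.

(c) Take the largest loss on each side as its threshold. The thresholds are at most $\sigma\le1$, and their sum is at least $-c_L-c_R$. There is no witness, so (b) forces $\tau<\alpha-\sigma$. □

### Seeds

A *$(\xi,\zeta)$-seed* is a state with a bottom level $P$ for which $g(P)\le\xi$ and $\gamma(P)\le\zeta$. The initial state is a $(0,c_L)$-seed at $L$. The next lemmas turn closed states into seeds, and seeds into closed states.

**Lemma 10.** *Let a state with $\sigma\le1$ be closed at $Q$. The bottom level on the other side has $g\le\sigma$ and*
$$0\le\gamma<\max\{\beta(Q^*),\ \beta(Q)+\sigma\}-2.$$

*Proof.* Take the two levels from Lemma 9(c), naming them so that $X$ is on the side of $Q$. We have $\alpha+\ell(X)=\beta(X)+g(X)$. This is at most $\beta(Q^*)$ if $X$ equals or refines $Q$, and at most $\beta(Q)+\sigma$ otherwise. Also, $\ell(Y)-\sigma\le-\gamma(Y^*)$. Add the two bounds. □

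**Lemma 11.** *Consider a $(\xi,\zeta)$-seed at $P$. Let $P'$ be the other bottom level, and put $\bar\sigma=\kappa-2+\xi$. Applying $\mathrm{FIX}(P)$ and $\mathrm{CLOSE}(P')$ gives a state, the* extension *of the seed, that is closed at $P'$ and has $\sigma\le\bar\sigma$ and $\beta(P')\le\zeta$.*

*Let $\gamma_0$ be the value of $\gamma(P)$ in the extension. If $\zeta\le1$ and $p,q\in[0,1]$, one more CLOSE gives a state closed at some level $Q$ with one of the following:*

*(i) $Q^*=P$, $\ \sigma<\bar\sigma-p-\gamma_0$, $\ \beta(Q)\le\zeta+c(P')-\gamma_0$, and $\beta(P)<\zeta+\mu-2+q-c(P)$;*

*(ii) $Q^*=P'$, $\ \sigma<\bar\sigma-q$, $\ \beta(Q)\le\zeta$, and $\beta(P')<\zeta+\mu-2+p-c(P')$.*

*Proof.* After $\mathrm{FIX}(P)$, we have $h\ge D_P-\xi>1-\xi$ and $\alpha\le\zeta$. A fiber now meets each $P'$-class in at most one element, so $g(P')=D_{P'}>1$. Lemma 8 gives the first claim.

In the extension, put $y=\gamma(P')\le c(P')$, so that $\alpha\le\zeta+y$. Use the threshold $a=\min\{p,\sigma\}$ on the side of $P$ and $b=\min\{q,\sigma\}-y$ on the other side. Then $\alpha+a+b\le2+\sigma$ and $a+b\ge-c_L-c_R$. Let $Q$ be the witness from Lemma 9(b).

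If $Q^*=P$, then $g(Q)>\min\{p,\sigma\}+\gamma_0$. Since $g(Q)\le\sigma$, this means $g(Q)>p+\gamma_0$. Moreover, $\beta(Q)\le\zeta+y-\gamma_0$ and $c(Q)<\mu-2+q-y$.

If $Q^*=P'$, then $\gamma(Q)\ge y$, and similarly $g(Q)>q$. Moreover, $\beta(Q)\le\zeta$ and $c(Q)<\mu-2+p$.

In either case, apply Lemma 8. □

**Lemma 12.** *Suppose also that $\zeta+\mu-1-c_L\le2$, and let $M$ be the state from Lemma 11 with $p=q=1$. Give the side of $Q$ the threshold $a=\max\{-\gamma(Q^*),1-\gamma(Q)\}$ and the other side the threshold $1$. Then*
$$1<\sigma<\bar\sigma-1,\qquad\alpha<\zeta+\mu-1,\qquad\alpha+a<\zeta+\mu-1-c_L.$$
*These thresholds satisfy the assumptions of Lemma 9(b). Every witness $H$ has $g(H)>1$ and $\beta(H)\le\alpha+a-\theta'(H)$.*

*Proof.* Lemma 11 and (3) give the upper bounds on $\sigma$ and $\alpha$. We have $\alpha+a=\max\{\beta(Q^*),\beta(Q)+1\}$. Both terms are below $\zeta+\mu-1-c_L$, the second by Lemma 7. Thus $\alpha+a<2$, and Lemma 10 rules out $\sigma\le1$. It follows that $\alpha-\sigma<1-a$. Also, $-c_R\le a\le1$.

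A witness on the other side has $g(H)\ge\ell(H)>1$ and $\beta(H)\le\alpha$. On the side of $Q$, levels equal to or finer than $Q$ have loss at most $-\gamma(Q^*)\le a$. A witness there is coarser than $Q$, so $\gamma(H)\ge1-a$. This gives both claims. □

We now obtain a contradiction in each of three ranges of $\kappa$. Let $B$ be the extension of the initial $(0,c_L)$-seed. It is closed at $R$, with $\sigma\le\kappa-2$ and $\beta(R)\le c_L$.

### Case $\kappa\le3$

Lemma 10 applied to $B$ gives $c_L+\kappa-2>2$. However, Lemma 7 gives $2c_L<4.8-\kappa$, so $c_L+\kappa-2<0.4+\kappa/2\le1.9$. This is a contradiction.

### Case $3<\kappa\le4$

Write $\kappa=4-v$ with $0\le v<1$. Then $\mu=2.8+v$ and $c_L+c_R<0.8+v$.

**Lemma 13.** *If a $(\xi,\zeta)$-seed has $\xi\le v$, $\zeta\le1$ and $\xi+\zeta\le c_L+0.2$, then $\xi+2\zeta>1.2+2\gamma_0$.*

*Proof.* Put $j=\max\{0,\zeta+c(P')-1-2\gamma_0\}$, $q=1-v+\xi$ and $p=q+j$. We have $q\le1$. If $j>0$, then $p\le\xi+\zeta+c_R-v<1$. So Lemma 11 applies, with $\bar\sigma=q+1$.

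In outcome (i), we have $\sigma<1-j-\gamma_0$, $\ \beta(Q)+\sigma<2$, and $\beta(P)<\xi+\zeta+1.8-c(P)\le2$. This contradicts Lemma 10.

In outcome (ii), we have $\sigma<1$ and $\beta(Q)+\sigma<2$. Lemma 10 therefore gives
$$2<\beta(P')<\xi+\zeta+1.8+j-c(P').$$
This is impossible if $j=0$. Substituting the other value of $j$ proves the claim. □

Let $\gamma_1$ be the value of $\gamma(L)$ in $B$. Since $c_L<0.9$, Lemma 13 applies to the initial seed and gives
$$c_L>0.6+\gamma_1.\tag{4}$$
Hence $v>0.4$. By Lemma 13 again,
$$\text{no $(\xi,\zeta)$-seed has}\quad\xi\le v,\quad\xi+\zeta\le0.8,\quad\xi+2\zeta\le1.2.\tag{5}$$

If $v\ge0.5$, apply Lemma 11 to the initial seed with $p=q=1.5-v$. Both outcomes have $\sigma<0.5$, $\beta(Q)<1.8$ and $\beta(Q^*)<2.3$. By Lemma 10, this state is a $(0.5,0.3)$-seed, contrary to (5). So we may assume $0.4<v<0.5$.

**Lemma 14.** *If a bottom level of a state has $\gamma\le0.15$, then it has $3g+2\gamma>1.6+v$.*

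*Proof.* Otherwise, the state is a $(\xi,\zeta)$-seed with $\zeta=\gamma$ and $\xi=(1.6+v-2\zeta)/3$. Note that $\xi\ge2v-0.4$. By (4), $\zeta+\mu-1-c_L<1.85$, so Lemma 12 applies. Lemma 9(b) then gives a witness $H$ in $M$ with
$$g(H)>1,\qquad\beta(H)+c(H)<\alpha+a+\mu-2<\zeta+2\mu-3-c_L.$$
After $\mathrm{CLOSE}(H)$, Lemma 8 gives
$$\sigma<\xi-v,\qquad\beta(H)<\zeta+1.8+v,\qquad\beta(H^*)<\zeta+2\mu-3-2c_L<\zeta+1.4+2v.$$
Both $\beta(H)+\sigma$ and $\beta(H^*)$ are thus below $\zeta+\xi+1.8$. By Lemma 10, we have a $(\xi',\zeta')$-seed with $\xi'=\xi-v$ and $\zeta'=\zeta+\xi-0.2$. It satisfies $\xi'<0.27$ and $\xi'+2\zeta'=1.2$, and hence $\xi'+\zeta'<0.8$. This contradicts (5). □

We finish this case with two closures starting from $B$.

In $B$, we have $\sigma\le2-v$ and, by (3), $\alpha<0.8+v$. By (4), $2\gamma_1<v-0.4$, so Lemma 14 gives $g(L)>2/3$.

Apply $\mathrm{CLOSE}(L)$. Now $\sigma<4/3-v<1$ and $\beta(L)<0.8+v$. Lemma 10 gives $\gamma(R)<2/15$, and Lemma 14 then gives $g(R)>4/9+v/3$. By (3), $\alpha<1.5(0.8+v)$.

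Apply $\mathrm{CLOSE}(R)$. Now $\sigma<8/9-4v/3<0.4$ and $\beta(R)<1.2+1.5v$. Lemma 10 gives $\gamma(L)<4/45+v/6<0.2$. This state is a $(0.4,0.2)$-seed, contrary to (5).

### Case $\kappa>4$

Here $\mu<2.8$, and Lemma 7 gives $\mu>2$, $\kappa<4.8$ and $c_L<0.4$. Put $\lambda=\mu-0.98$ and define the potential
$$\Phi=\alpha+\lambda\sigma=\eta-(1+\lambda)h+\lambda\kappa.$$
It is nonnegative, and the initial state has $\Phi=\mu_0\le\mu$.

We show that the potential can always be decreased. The idea is to grow small fibers from all elements of one large fiber. If the small fibers cannot be combined into a good set, their union meets many classes of some level. Each such class is then reached from few starting elements, and these starting elements form a better fiber.

**Lemma 15.** *From any state $A$ with $\Phi(A)\le\mu$, at most six operations give a state with potential at most $\Phi(A)-0.02$.*

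*Proof.* Subscripts indicate the state. First suppose $\sigma_A>1$. Then $\alpha_A<\mu-\lambda<\sigma_A$. Lemma 9(b), with both thresholds equal to $1$, gives a level $H$ with $g(H)>1$ and $c(H)<\mu-1$. By Lemma 8 and (3), $\mathrm{CLOSE}(H)$ changes $\Phi$ by less than $\mu-1-\lambda=-0.02$.

Now suppose $\sigma_A\le1$. Copy the last entry into the label and apply $\mathrm{CLOSE}(L)$. This gives a $(0,c_L)$-seed at $L$. Let $M$, $Q$ and $a$ be given by Lemma 12, so that
$$\sigma_M<\kappa-3,\qquad\alpha_M+a<\mu-1.$$
The tuples of $M$ have the form $(\pi,e_0,e)$, where $(\pi,e_0)$ is a tuple of $A$. We suppress the label entry $L(e_0)$, which is determined by $e_0$. Let $\bar M$ be the state obtained from $M$ by erasing $e_0$ and this entry.

*Step 1: the fibers of $\bar M$ are large.* Let $J$ be the number of tuples in the table $\mathcal Z$ of $A$. By (S), the table $\mathcal Z$ of $M$ has at least $J/\operatorname{polylog}n$ distinct pairs $(\pi,e_0)$, and at least that many distinct pairs $(\pi,e)$. It has no new labels $\pi$. By regularity, each $\pi$ in it occurs with $\rho^{h_A-o(1)}$ or more values of $e_0$, and likewise of $e$. In particular, $\sigma_{\bar M}\le\sigma_A\le1$.

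Each fiber of $M$ lies in a fiber of $\bar M$, so $\ell_{\bar M}\le\ell_M$ on every level. Thus levels equal to or finer than $Q$ have $\ell_{\bar M}\le a$. For a level $X$ coarser than $Q$,
$$\gamma_{\bar M}(X)\ge\gamma_{\bar M}(Q)\ge-\ell_{\bar M}(Q)\ge-\ell_M(Q)=\gamma_M(Q),$$
so $\ell_{\bar M}(X)\le1-\gamma_M(Q)\le a$. On the other side, $\ell_{\bar M}\le\sigma_{\bar M}\le1$. Lemma 9(c) now gives $\alpha_{\bar M}-\sigma_{\bar M}>1-a$. Hence a fiber $W$ of $\bar M$ has $\|W\|>\kappa+1-a$.

*Step 2: some level has many classes.* The set $W$ is the support of a subtable of $M$ with fixed $\pi$. Apply Lemma 9(a) to $M$ with the thresholds of Lemma 12. We obtain a witness $H$ with $g_M(H)>1$ and
$$\|N_H(W)\|>x_H+2-\theta'(H)\ge x_H+\beta_M(H)+2-\alpha_M-a>x_H+\beta_M(H)+3-\mu.\tag{6}$$
Put $\delta=\sigma_M-g_M(H)$, so that $0\le\delta<\kappa-4$.

*Step 3: reverse the roles of the entries.* Apply the MAP $(\pi,e_0,e)\mapsto(\pi,H(e),e_0)$ to $M$, and call the result $A'$. By regularity, a fiber exponent of $A'$ equals the exponent of the number of pairs $(e_0,H(e))$ for a given $\pi$, minus that of the number of classes $H(e)$ for that $\pi$. By (2) and (6),
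$$\eta_{A'}\le\eta_A+\bigl(x_H-\delta+\beta_M(H)\bigr)-\|N_H(W)\|<\eta_A-\delta-(3-\mu).$$
By (2), Step 1 and $\|N_H(Z)\|=x_H$,
$$h_{A'}\ge h_A+(x_H-\delta)-x_H=h_A-\delta.$$
Consequently,
$$\Phi(A')-\Phi(A)<\lambda\delta+\mu-3<(\mu-1)(\kappa-3)-2+0.02(\kappa-4).$$
The factors $\mu-1$ and $\kappa-3$ sum to $2.8$, so their product is at most $1.96$. The right side is therefore at most $-0.024$. We used five operations to build $M$ and one to build $A'$. □

Applying Lemma 15 a total of $140$ times makes the potential negative, using at most $840$ operations. This is a contradiction.

All three ranges of $\kappa$ are impossible. This proves Lemma 3 and completes the proof of Theorem 2.

## Conclusion and Discussion

We have lowered the worst-case exponent of $n$ for the RSAP from $1/4$ to $5/34+\varepsilon$, and the bound holds whether or not the fleet is fully used. By Theorem 1, any further progress on the group problem carries over to the RSAP with a loss of $\mathcal O(1+\log k)$.

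Our results are asymptotic. The running time has a very large exponent, the limit argument gives no explicit threshold on $n$, and we have not implemented the algorithm. We also do not claim that $5/34$ is optimal. Determining the best exponent, and finding a practical algorithm that beats $n^{1/4}$, remain open.

## References

Bei, X.; and Zhang, S. 2018. Algorithms for Trip-Vehicle Assignment in Ride-Sharing. In *AAAI 2018*, 3–9.

Bhaskara, A.; Charikar, M.; Chlamtáč, E.; Feige, U.; and Vijayaraghavan, A. 2010. Detecting High Log-Densities: An $O(n^{1/4})$ Approximation for Densest $k$-Subgraph. In *STOC 2010*.

Charikar, M.; Chekuri, C.; Goel, A.; Guha, S.; and Plotkin, S. 1998. Approximating a Finite Metric by a Small Number of Tree Metrics. In *FOCS 1998*.

Chlamtáč, E. 2026. An $n^{0.3+\varepsilon}$-Approximation for Steiner $k$-Forest. arXiv:2610.09932.

Chlamtáč, E.; Dinitz, M.; and Krauthgamer, R. 2012. Everywhere-Sparse Spanners via Dense Subgraphs. In *FOCS 2012*.

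Chlamtáč, E.; Dinitz, M.; and Makarychev, Y. 2017. Minimizing the Union: Tight Approximations for Small Set Bipartite Vertex Expansion. In *SODA 2017*.

Fakcharoenphol, J.; Rao, S.; and Talwar, K. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. Syst. Sci.*, 69: 485–497.

Gupta, A.; Hajiaghayi, M.; Nagarajan, V.; and Ravi, R. 2010. Dial a Ride from $k$-Forest. *ACM Trans. Algorithms*, 6(2).

Luo, K.; Agarwal, C.; Das, S.; and Guo, X. 2022. The Multi-vehicle Ride-Sharing Problem. In *WSDM 2022*, 628–637.

Luo, K.; and Spieksma, F. C. R. 2022. Minimizing Travel Time and Latency in Multi-Capacity Ride-Sharing Problems. *Algorithms*, 15(2): 30.

Salavatipour, M. R.; and Tian, L. 2025. Approximation Algorithms for the Airport and Railway Problem. *J. Comb. Optim.*, 49(1): 8.

Zhao, J.; and Xiao, M. 2026a. A Constant-Factor Approximation for Capacitated-Cable Facility Location with Hard Facility Capacities. arXiv:2611.40341.

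Zhao, J.; and Xiao, M. 2026b. Approximation and Inapproximability of Non-Preemptive Dial-a-Ride. arXiv:2610.30021.

Zhao, J.; Xiao, M.; and Su, Y. 2026. Improved Algorithms for Trip-Vehicle Assignment in Ride-Sharing.
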